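# Adaptive Concentration of Random Forests: The Bootstrap Squares the Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wager and Walther showed that a balanced regression tree or forest with leaves of size $k$ lies uniformly within order $\sqrt{\log(n)\log(d)/k}$ of the population predictor with the same splits. They asked whether the bootstrap improves this guarantee. We show that, in a sparse high-dimensional model, it squares the rate. For Breiman's forest with balanced CART splits, all the splits made after the signal is exhausted cost only $1/k+d^{-c}/\sqrt k$, up to logarithmic factors, simultaneously at every point of $[0,1]^d$. No holdout sample is used. We also prove three lower bounds. The rate $1/k$ cannot be improved. The slower rate $1/\sqrt k$ returns if the forest has at most $d^{1-\varepsilon}$ trees. When $d$ is a large power of $n$, it also returns if the bootstrap is removed and only the usual feature subsampling is kept. As an application, we compare an unpruned forest, at all points at once, with trees pruned by an oracle.

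## 1. Introduction

Random forests [4] are routinely grown much deeper than a single regression tree [5] would be. The usual justification is that each tree sees its own bootstrap sample, so that the errors of different trees cancel [3, 6]. When splits are chosen by looking at the responses, there is little theory behind this explanation. The available high-dimensional guarantees [10, 12, 24] bound the estimation error of each tree and pass to the forest by convexity. Such an argument cannot show that averaging helps.

**Theoretical framework.** We work with the notion of adaptive concentration due to Wager and Walther [24]. They compare a fitted forest $H$ with the forest $H^*$ that has the same splits but uses population means in its leaves. With $n$ observations, $d\gtrsim n$ features, balanced splits and at least $k$ observations per leaf, they prove that
$$\sup_{x\in[0,1]^d}|H(x)-H^*(x)|=O_p\Big(\sqrt{\log(n)\log(d)/k}\Big),$$
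and that some trees attain this rate. Their analysis leaves out the bootstrap, and in their Section 2.1 they raise the problem of showing that it improves the bound.

There is a good reason to doubt that it does. A prediction from one tree involves only $O(\log n)$ of the $d$ coordinates, and the supremum lets us choose every coordinate after seeing the data. One point can therefore follow the most overfitted branch of very many trees at once. Making the trees use different features only makes this easier.

**Main results.** We show that the bootstrap nevertheless improves the rate by a polynomial factor. The statement is simplest when the response is pure noise, $k\le\sqrt n$, and $d$ is a large power of $n$. Suppose that each node examines a fixed fraction of the features, such as the customary third. Up to logarithmic factors, a forest of $B$ trees then behaves as follows.

| Forest | Uniform error |
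|---|---|
| Bootstrap, $B\ge dk$ | $1/k$ |
| Bootstrap, $B\le d^{1-\varepsilon}$ | $1/\sqrt k$ |
| No bootstrap, any $B\le\infty$ | $1/\sqrt k$ |

Each entry is both an upper and a lower bound. Our main theorem allows an arbitrary sparse regression function, and only needs polynomially more features than leaves. It replaces $1/\sqrt k$ by $1/\sqrt{m^*}+1/k+d^{-c}/\sqrt k$, where $m^*$ is the node size at which the signal falls below the noise.

The mechanism is that the bootstrap produces so many distinct trees that each noise feature is used by a great number of nearly disjoint nodes. These nodes disagree about which side of the split has the larger mean, and one coordinate $x_j$ cannot suit them all.

**Outline.** Section 2 states the main bound, and Section 3 applies it to pruning. Section 4 develops the proof and Section 5 gives the lower bounds. Proofs of the lemmas are in the appendix.

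## 2. Adaptive Concentration with the Bootstrap

We observe independent copies $(X_i,Y_i)\in[0,1]^d\times[-1,1]$, $i\le n$, of a pair $(X,Y)$, and write $f(x)=\mathbb E[Y\mid X=x]$.

### 2.1. Bagged Trees and Forests

We study Breiman's procedure, with the balance constraint of [24].

**Procedure 1 (Bagged balanced tree).** The inputs are a leaf size $k$, a balance parameter $\alpha\in(0,1/2)$, and a number $\texttt{mtry}$.

1. Draw $n$ observations with replacement, and let $b_i$ be the multiplicity of observation $i$. The weight of a rectangle $\nu$ is $w(\nu)=\sum_{X_i\in\nu}b_i$.
2. Start from $[0,1]^d$. At each node with $w(\nu)\ge k/\alpha$, draw $\texttt{mtry}$ distinct candidate features at random. A split along a candidate is admissible if its threshold is the midpoint of two consecutive in-bag values and both children have weight at least $\alpha w(\nu)$.
3. Make the admissible split, if there is one, with the least weighted squared error. Ties go to the smallest feature index and then the smallest threshold. Repeat on the children.
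4. Let $T(x)$ be the weighted mean response in the leaf containing $x$.

Every leaf has weight at least $k$. The same responses choose the splits and fill the leaves. We write $\Theta$ for the multiplicities together with one candidate set for each position in the binary tree. The symbols $\mathbb P_\Theta$ and $\mathbb E_\Theta$ refer to $\Theta$ alone, with the data fixed.

**Definition 1 (Fitted and partition-optimal forests).** Let $T^*(x)$ be the population mean of $Y$ over the leaf containing $x$. Let $H_B$ and $H_B^*$ be the averages of $T$ and $T^*$ over $B$ independent draws of $\Theta$. For $B=\infty$ these are $H=\mathbb E_\Theta T$ and $H^*=\mathbb E_\Theta T^*$.

Trees that follow the same signal make similar errors, so we can only expect cancellation after the signal has run out. The next definition locates that point.

**Definition 2 (Flat nodes).** For a rectangle $\nu$, let $m(\nu)=n\,\mathbb P[X\in\nu]$. Let $\omega(\nu)$ be the oscillation of $f$ over $\nu$ plus the oscillation of $\mathbb E[Y^2\mid X=\cdot\,]$ over $\nu$. We call $\nu$ *flat* if $\omega(\nu)^2m(\nu)\le1$. Let $\nu^*(x)$ be the first flat node on the path of $x$, or the leaf if there is none, and put $m^*(x)=\max\{k,m(\nu^*(x))\}$.

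Descendants of flat nodes are flat. For homoskedastic noise or binary responses, $\omega$ is at most three times the oscillation of $f$.

### 2.2. An Adaptive Concentration Bound

**Assumption 1 (Sparse signal).** There is a set $\mathcal Q$ of at most $q$ signal features whose joint density lies in $[\zeta^{-1},\zeta]$. The remaining noise features are independent and uniform, and are independent of $(X_{\mathcal Q},Y)$.

**Assumption 2 (Noise level).** $\operatorname{Var}[Y\mid X]\ge\sigma^2>0$.

**Assumption 3 (Scaling).** For fixed $\gamma,\varepsilon\in(0,1)$ and a sufficiently large constant $C_0$,
$$\texttt{mtry}\ge\gamma d,\qquad(\log d)^{C_0}\le k\le n^{1-\varepsilon},\qquad n/k\le d^{1-\varepsilon}.$$

The last condition says that there are more features than leaves. For small $\varepsilon$, it holds if $d=n^r$ with $r>1$, and also if $d\ge n$ and $k\ge n^\varepsilon$. Constants may depend on $q,\zeta,\sigma,\alpha,\gamma,\varepsilon$. The law of $(X,Y)$ may change with $n$, and we assume nothing further about $f$.

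**Theorem 1.** *Under Assumptions 1–3, there are $C,c>0$ such that the following holds for large $n$ and every $B\le\infty$. With probability at least $1-d^{-c}$, simultaneously for all $x\in[0,1]^d$,*
$$|H_B(x)-H_B^*(x)|\le(\log d)^C\left\{\mathbb E_\Theta\Big[\frac1{\sqrt{m^*(x)}}\Big]+\frac1k+\frac{d^{-c}+\sqrt{d/B}}{\sqrt k}\right\}.\tag{1}$$

If $k\le d^{2c}$ and $B\ge dk$, the last term is at most $2/k$. The forest then concentrates as if its leaves held $\min\{m^*,k^2\}$ observations rather than $k$. For larger $k$, the error caused by splitting flat nodes still shrinks by a power of $d$. We have not optimized $C$ or $c$, and we do not know whether the term $d^{-c}$ is needed.

Several authors have shown that averaging can improve on a single tree. The results of [1, 2, 15, 16, 18] concern partitions that do not use the responses being averaged. In particular, Mei, Fan and Lv [16] show that noise features decorrelate trees grown with the population CART rule. The results of [8, 23] on honest forests, and of [20] on fully grown forests, rely on subsampling. These are all statements about mean squared error or about a fixed point.

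For uniform error, Xu, Ghosh and Tan [27] and Xu, Cai and Tan [26] refine the inequalities of [24]. Their bounds apply cell by cell, and so remain of order $1/\sqrt k$. To our knowledge, Theorem 1 is the first uniform bound that passes below this order for a bootstrap forest with response-dependent splits. Some growth of $k$ is needed in general: Chetverikov, Shaikh and Wilhelm [9] prove inconsistency for fixed $k$ and one feature.

## 3. Bagging as Pruning

Goulet Coulombe [11] argued, with support from simulations, that bagging implicitly prunes a tree. Theorem 1 gives a uniform version of this statement. Stopping the path of $x$ at a node $\nu$ gives an error bound of order $\omega(\nu)+m(\nu)^{-1/2}$. Consider an oracle that minimizes this bound separately for every point and every tree.

**Corollary 2.** *Under Assumptions 1–3, with probability tending to one, for all $x\in[0,1]^d$,*
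$$|H(x)-f(x)|\le(\log d)^C\left\{\mathbb E_\Theta\min_{\nu\ni x}\Big[\omega(\nu)+\frac1{\sqrt{m(\nu)}}\Big]+\frac1k+\frac{d^{-c}}{\sqrt k}\right\},$$
*where the minimum is over the nodes on the path of $x$.*

The stopping point may vary with $x$ although $k$ does not. By contrast, a single honest tree with a minimum leaf size cannot adapt to local smoothness [26]. For monotone signals the oracle term can be evaluated.

**Corollary 3.** *Suppose in addition that $X$ is uniform, $\texttt{mtry}=d$, $|\mathcal Q|=q\ge1$ and $k\le n^{2/(q+2)}$. Let $f$ be continuously differentiable, with $|\partial_jf|$ between two positive constants for $j\in\mathcal Q$, and let $\mathbb E[Y^2\mid X]$ have a bounded Lipschitz constant. Then, with probability tending to one and with $C$ depending also on these constants,*
$$\sup_x|H(x)-f(x)|\le(\log d)^C\left\{n^{-1/(q+2)}+k^{-1}+d^{-c}k^{-1/2}\right\}.$$

When $d$ is a large power of $n$, the forest thus attains the $q$-dimensional Lipschitz minimax rate [22], up to logarithms, for every $k$ between $n^{1/(q+2)}$ and $n^{2/(q+2)}$. A bound of order $1/\sqrt k$ gives this rate only at the upper endpoint.

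## 4. Theoretical Development

A union bound over $x$ would cost a factor exponential in $d$. We avoid it by treating the *columns* of the design, rather than its rows, as the independent sample.

Section 4.2 describes how one new column behaves at a given node. Section 4.3 shows that flat nodes are split along unused noise features, and that the bootstrap makes the choice of feature unpredictable. In Section 4.4 we hold out a random set of columns and write the error of the forest as a sum over them. Section 4.5 assembles the proof.

### 4.1. Notation and Concentration over Rectangles

Put $\ell=\log d$. Assumption 3 gives $\log n=O(\ell)$. The letter $L$ denotes a factor bounded by a power of $\ell$. It may change from line to line, but its exponent never depends on $C_0$. Thus $L/\sqrt k$ is smaller than any required negative power of $\ell$. An event is *negligible* if it has probability at most $e^{-c\ell^3}$. A union of $e^{O(\ell^2)}$ such events is negligible. All statements are for large $n$.

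By balance, a path has at most $s=O(\log n)$ nodes, and a tree has at most $2n/k$ nodes. We identify a node with its *label*. This lists, for each split above the node, the feature, the two observations defining the threshold, and the side taken. The set $\Pi$ of possible labels is deterministic, and $\log|\Pi|=O(\ell^2)$.

We write $X^j\in[0,1]^n$ for column $j$. For a set $J$ of $o(d)$ noise features, $T^J$ is the tree grown from the same $\Theta$ after removing $J$ from every candidate set. It does not depend on the columns in $J$.

Our starting point is a crude weighted form of the bound in [24].

**Lemma 4.** *Let $b'$ be an independent copy of $b$. Outside a negligible event, $\max_ib_i\le L$ and*
$$\Big|\sum_ia_iY_i^t\mathbf 1\{X_i\in A\}-\bar a\,n\,\mathbb E[Y^t\mathbf 1\{X\in A\}]\Big|\le L\big(1+\sqrt{m(A)}\big)\tag{2}$$
*for $t=0,1,2$, for all rectangles $A$ restricting at most $3s$ coordinates, and for $(a_i,\bar a)$ equal to $(1,1)$, $(b_i,1)$, $(b_i^2,2)$ or $(b_ib_i',1)$.*

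We call a tree, or a pair of trees, *regular* if these conclusions hold for its weights. When some columns are held out, regularity refers only to rectangles that do not involve them. It is then independent of those columns.

Let $\bar Y_\nu$ be the weighted mean in $\nu$. The *residual vector* of $\nu$ is $r_i=b_i(Y_i-\bar Y_\nu)\mathbf 1\{X_i\in\nu\}$. Write $m=m(\nu)$ and $\sigma_\nu^2=\operatorname{Var}[Y\mid X\in\nu]$. In a regular tree, (2) gives
$$\begin{gathered}w(\nu)=m+O(L\sqrt m),\qquad|\bar Y_\nu-\mathbb E[Y\mid X\in\nu]|\le L/\sqrt m,\\ \|r\|^2=2m\sigma_\nu^2+O(L\sqrt m),\qquad|\langle r,b\rangle|\le L\sqrt m.\end{gathered}\tag{3}$$
By the correlation of two residual vectors we mean their normalized inner product. Two further consequences of (2) are:

- **(R1)** For one node and a regular pair of bootstrap samples, the correlation is $1/2+o(1)$.
- **(R2)** For a node and a proper descendant in a regular tree, the absolute correlation is at most $1-\alpha\sigma^2/3$.

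To see (R2), note that the child not containing the descendant carries a fraction at least $\alpha\sigma^2-o(1)$ of $\|r\|^2$, and apply Cauchy–Schwarz.

### 4.2. One Column at One Node

For a node $\nu$ and a column $U\in[0,1]^n$, set
$$F(t)=\frac{\sum_{X_i\in\nu}b_i\mathbf 1\{U_i\le t\}}{w(\nu)},\qquad z(t)=\frac{\sum_ir_i\mathbf 1\{U_i\le t\}}{\|r\|\sqrt{F(t)(1-F(t))}}.$$
Splitting at $t$ lowers the squared error by $z(t)^2\|r\|^2/w(\nu)$. So CART ranks columns by the *score* $S_\nu(U)=\max\{|z(t)|:\alpha\le F(t)\le1-\alpha\}$, taken to be zero if there is no admissible split. Let $\theta$ be the best threshold. For a test point with coordinate $t$, the split changes the prediction by $\xi_\nu(U,t)/\sqrt k$, where
$$\xi_\nu(U,t)=\frac{\sqrt k\,\|r\|}{w(\nu)}\,z(\theta)\,\frac{\mathbf 1\{t\le\theta\}-F(\theta)}{\sqrt{F(\theta)(1-F(\theta))}}.\tag{4}$$
By (3), $|\xi|\le L$ for noise splits of regular trees. We clip $\xi$ at a sufficiently large power of $\ell$, so that $|\xi|\le L$ always and those splits are unaffected. Finally, put
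$$\lambda=\sqrt{2\ell-12\log\ell}.$$

**Lemma 5.** *Fix a node $\nu$ of a regular tree, and let $U$ be an independent uniform column.*

*(a) $\ell^5/d\le\mathbb P[S_\nu(U)\ge\lambda]\le L/d$.*

*(b) Let $O$ be a set of observations in $\nu$ with $\delta:=\sqrt{(1+|O|)/m(\nu)}\le\ell^{-C_0/3}$. Outside a negligible set of values of $U_O$, for all $u\ge\lambda$ and $t\in[0,1]$,*
$$\big|\mathbb E[\mathbf 1\{S_\nu(U)>u\}\,\xi_\nu(U,t)\mid U_O]\big|\le\frac Ld\Big(\delta\sqrt{k/m(\nu)}+d^{-1/2}\Big).$$
*The same holds with $\ge u$ in place of $>u$.*

*(c) Fix $p$ nodes of regular trees, with $p$ constant, whose residual vectors have pairwise absolute correlations at most $\rho$. The probability that $U$ scores at least $\lambda$ at all of them is at most $d^{-p/(1+(p-1)\rho)+o(1)}$.*

Part (b) is the source of the second factor $1/\sqrt k$. Given that a column wins, and given a few of its entries, the direction in which it moves the prediction is still almost a fair coin.

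### 4.3. Which Features Are Chosen

A split is *fresh* if it uses a noise feature not used above it. It is *spurious* if it reuses a noise feature, or if it splits a flat node along a signal feature. Thus every split of a flat node is fresh or spurious.

**Lemma 6.** *Fix $J$.*

*(a) Outside a negligible event, every node of $T^J$ with weight at least $k/\alpha$ is split, with score at least $\lambda$.*

*(b) The probability that $T^J$ has a spurious split is at most $d^{-\varepsilon+o(1)}$.*

Part (b) does not follow from worst-case adaptive concentration, which allows spurious scores of order $\sqrt{\log(n)\log(d)}\gg\lambda$. The proof uses greediness: the factor $d$ paid for choosing a feature is recovered from the requirement that its score reach $\lambda$.

Let $P_\nu$ be the $\mathbb P_\Theta$-probability that $\nu$ is a node of $T^J$ with weight at least $k/\alpha$. Write $\mathbb P_\Theta[\,\cdot\mid\nu]$ for conditioning on this event. A column $U$ *challenges* such a node if $S_\nu(U)$ is at least the best score among the candidates outside $J$. Define
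$$\operatorname{load}_\nu(U)=\mathbb P_\Theta[U\text{ challenges }\nu\text{ or an ancestor of }\nu\mid\nu].$$
Put $p_0=\lceil8/\varepsilon\rceil$ and $\beta=\varepsilon/(4p_0)$. We call $U$ *light* for $\nu$ if its load is at most $d^{-\beta}$, and *heavy* otherwise. A split of $\nu$ along $j$ is *diffuse* if $\mathbb P_\Theta[T^J\text{ splits }\nu\text{ along }j\mid\nu]\le2d^{-\beta}$.

**Lemma 7.** *Fix $J$, and let $U$ be an independent uniform column.*

*(a) The probability that $U$ challenges a node of $T^J$ for which it is heavy is at most $d^{-1-\varepsilon/2+o(1)}$.*

*(b) The probability that $T^J$ has a fresh split that is not diffuse is at most $d^{-\varepsilon/2+o(1)}$.*

This is the only place where the bootstrap is essential. Lemmas 4–6 also hold for $b\equiv1$, with the same proofs and with the second moment $2$ replaced by $1$.

### 4.4. Concentration over Columns

Call a node $\nu$ of weight at least $k/\alpha$ *late* if it has a flat ancestor and $m(\nu)\le\ell^{-C_0}m(\nu^*)$, where $\nu^*$ is its first flat ancestor. Let $D(x)$ be the sum of $\xi_\nu(X^j,x_j)$ over the late nodes $\nu$ on the path of $x$ that receive a fresh split, $j$ being the feature used. Our task is to bound $\mathbb E_\Theta D(x)$.

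Put $\eta=d^{-\beta/4}$. We say that $\Theta$ is *good* for $J$ if $|J|\le2\eta d$ and the tree $T^J$ is regular, satisfies the conclusion of Lemma 6(a), has no spurious split, and has only diffuse noise splits.

For $j\in J$ and a node $\nu$ of $T^J$, let $W_{\nu,j}(U)$ indicate the following event: if feature $j$ alone is restored, with column $U$, the tree still reaches $\nu$ and splits it along $j$. Define
$$\Psi_j^x(U,t)=\mathbb E_\Theta\Big[\mathbf 1\{\Theta\text{ good}\}\sum_\nu W_{\nu,j}(U)\,\mathbf 1\{U\text{ light for }\nu\}\,\xi_\nu(U,t)\Big],$$
where the sum is over late nodes on the path of $x$ in $T^J$. These functions do not depend on the columns in $J$. Write $\|\Psi_j^x(U)\|=\sup_t|\Psi_j^x(U,t)|$.

**Lemma 8.** *Let $J$ contain each noise feature independently with probability $\eta$. Then*
$$\mathbb E\sup_x\Big|\mathbb E_\Theta D(x)-\frac1\eta\,\mathbb E_J\sum_{j\in J}\Psi_j^x(X^j,x_j)\Big|\le d^{-\beta/4+o(1)}.$$

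The supremum over $t$ accounts for the held-out coordinates of $x$. The other coordinates only select a mixture of nodes, and such mixtures form a small class.

**Lemma 9.** *For every fixed $J$,*
$$\mathbb E\sup_x\Big|\sum_{j\in J}\big(\|\Psi_j^x(X^j)\|-\mathbb E_U\|\Psi_j^x(U)\|\big)\Big|\le Ld^{-\beta/2}.$$

It remains to treat a fixed point and an independent column. Let $m_J^*(x)$ be the quantity of Definition 2 for $T^J$.

**Lemma 10.** *For every fixed $J$ there is a random variable $\Gamma_J\ge0$ with $\mathbb E\Gamma_J\le d^{-c}$ such that, for all $x$ and all $j\in J$,*
$$d\,\mathbb E_U\|\Psi_j^x(U)\|\le L\Big(\mathbb E_\Theta\sqrt{k/m_J^*(x)}+k^{-1/2}\Big)+\Gamma_J.$$

### 4.5. Proof of Theorem 1

Consider a regular tree with no spurious split. Let $\nu^\circ$ be the first late node on the path of $x$, or the leaf if there is none. Then $T(x)=\bar Y_{\nu^\circ}+D(x)/\sqrt k$ and $m(\nu^\circ)\ge c\,\ell^{-C_0}m^*(x)$. Either $\nu^\circ$ is the leaf, or it lies inside the flat node $\nu^*(x)$. In both cases (3) gives
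$$|\bar Y_{\nu^\circ}-T^*(x)|\le L\ell^{C_0/2}/\sqrt{m^*(x)}.$$
For other regular trees, $\sqrt k\,|T-T^*|$ and $|D|$ are at most $L$. By Lemmas 4 and 6,
$$\sqrt k\,|H(x)-H^*(x)|\le|\mathbb E_\Theta D(x)|+L\ell^{C_0/2}\,\mathbb E_\Theta\sqrt{k/m^*(x)}+\Gamma,$$
where $\Gamma\ge0$ does not depend on $x$ and $\mathbb E\Gamma\le d^{-\varepsilon+o(1)}$.

Removing the random set $J$ changes the path of $x$ with probability at most $s\eta$. Hence $\mathbb E_J\mathbb E_\Theta\sqrt{k/m_J^*(x)}\le\mathbb E_\Theta\sqrt{k/m^*(x)}+s\eta$. Recall that $\Psi_j^x=0$ unless $|J|\le2\eta d$. Lemmas 8–10 therefore give
$$|\mathbb E_\Theta D(x)|\le L\Big(\mathbb E_\Theta\sqrt{k/m^*(x)}+k^{-1/2}\Big)+\Gamma',$$
where $\Gamma'\ge0$ does not depend on $x$ and $\mathbb E\Gamma'\le d^{-\beta/4+o(1)}+2d^{-c}$. Markov's inequality proves (1) for $B=\infty$, with a smaller $c$.

For finite $B$, condition on the data. All trees are constant on the cells of the grid formed by midpoints of pairs of observations, which has at most $n^{2d}$ cells. Regular trees satisfy $|T-T^*|\le L/\sqrt k$. By Hoeffding's inequality and a union bound over cells, their contribution to $H_B-H_B^*$ is uniformly within $L\sqrt{d/(Bk)}$ of its mean, with probability at least $1-e^{-d}$. By Markov's inequality, irregular trees make up a fraction at most $1/k$ of either forest, outside a negligible event. ∎

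## 5. Lower Bounds

We now show that the rate $1/k$ is sharp, and that both the bootstrap and a large number of trees are needed to reach it. The lower bound of [24] concerns the worst valid tree. The following bounds concern the trees that CART actually grows.

**Theorem 11.** *Suppose that Assumptions 1–3 hold with $\mathcal Q=\emptyset$. There are $c,C>0$ such that each of the following holds with probability tending to one.*

*(a) $\sup_x|H(x)-H^*(x)|\ge c\log(d)/k$.*

*(b) If $B\le d^{1-\varepsilon}$, then $\sup_x|H_B(x)-H_B^*(x)|\ge c\sqrt{\log(d)/k}$.*

*(c) If the trees are grown with $b\equiv1$ and $d\ge n^C$, the conclusion of (b) holds for any $B\le\infty$.*

Here $m^*=n$, so (a) matches Theorem 1 up to logarithms whenever $k\le\min\{\sqrt n,d^{2c}\}$, with $c$ as in that theorem. The bound in (a) is attained at a training point. This agrees with the description by Wyner et al. [25] of a forest as a smooth surface with spikes at the data.

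Parts (b) and (c) construct one corner of the cube that falls in a high leaf of nearly every tree. In (c) this is possible even for infinitely many trees, because feature subsampling only chooses among the few best splits of each node. The resulting forest is essentially supported on $n^{O(1)}$ paths, however large $d$ is.

## Appendix A. Rectangles and Single Columns

### A.1. Proof of Lemma 4

Replace the entries of $b$ and $b'$ by independent Poisson(1) variables. Conditioning on both totals being $n$ recovers the bootstrap and inflates probabilities by a factor $O(n)$. The summands in (2) are now independent, with the stated means. Truncating the weights at $\ell^3$ affects a negligible event and moves the mean of each sum by less than one.

There are $e^{O(\ell^2)}$ rectangles in the class whose endpoints are multiples of $n^{-2}$. Bernstein's inequality and a union bound give (2) for these, with $(1+Y)^t$ in place of $Y^t$. Any other rectangle lies between two grid rectangles whose values of $m$ differ by at most one. Since $(1+Y)^t\ge0$, the bound extends to it. Taking linear combinations gives (2). ∎

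### A.2. Two Gaussian Estimates

Let $Z$ be an Ornstein–Uhlenbeck process whose stationary covariance is $e^{-|v-v'|}$. Let $M$ be its maximum on $[0,v_0]$, where $v_0$ lies between two positive constants. For $1/n\le\Delta\le1/\ell$ we claim:

- **(G1)** If $Z$ is stationary and $y\ge\lambda-1/\ell$, then $\mathbb P[M\ge y]\le L/d$ and $\mathbb P[y\le M\le y+\Delta]\le L\Delta/d$.
- **(G2)** If $Z(0)$ is fixed with $|Z(0)|\le\ell^2$, then $\mathbb P[y\le M\le y+\Delta]\le L\Delta$ for every $y$.

We may take $|y|\le2\ell^2$, since otherwise the events are negligible. Let $V$ be the first time that $Z\ge y$. From level $y$, the process moves by at most $L\sqrt h$ in a time at most $h$, with probability at least $1/2$. By the strong Markov property,
$$\mathbb P[V>0,\ v-h\le V\le v]\le2\,\mathbb P\big[|Z(v)-y|\le L\sqrt h\big].$$
In the setting of (G1), the right side is at most $L\sqrt h/d$ once $h$ is below a suitable negative power of $\ell$. Covering $[0,v_0]$ by such intervals, and adding $\mathbb P[Z(0)\ge y]$, gives the first claim. It follows that $\mathbb P[v_0-h\le V\le v_0]\le L\sqrt h/d$ for all $h$. In the setting of (G2), $Z(v_0)$ has a bounded density, and the same probability is at most $L\sqrt h$.

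Started from $a\in[y,y+\Delta]$, the process is $e^{-v}(a+\mathsf W(e^{2v}-1))$ for a Brownian motion $\mathsf W$. It stays below $a+\Delta$ for time $h$ only if $\mathsf W(v)\le\Delta+Lv$ for all $v\le2h$. By the formula for crossing a linear boundary [21, Chapter III], this has probability at most $C\Delta(h^{-1/2}+L)\le L\Delta/\sqrt h$.

Multiply these bounds and sum over the $O(\ell)$ dyadic ranges of $v_0-V$ above $\Delta^2$. On the range below $\Delta^2$, bound the second factor by one. This proves both claims.

### A.3. Proof of Lemma 5

*Coupling.* The Gaussian limit of $z$ is classical [17], but we need a rate. We use the following result of Komlós, Major and Tusnády [13]; see [7] for a full proof. Independent uniforms $U_1,\dots,U_N$ can be coupled with independent Brownian bridges $\mathsf B_i$ so that, for all $y>0$,
$$\mathbb P\Big[\max_{j\le N}\sup_t\Big|\sum_{i\le j}\big(\mathbf 1\{U_i\le t\}-t-\mathsf B_i(t)\big)\Big|>(C\log N+y)\log N\Big]\le Ce^{-y/C}.$$

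Write $m=m(\nu)$. Order the in-bag observations of $\nu\setminus O$ by $b_i$ and then by $Y_i$. In this order, both $(b_i)$ and $(r_i)$ are bounded by $L$ and have total variation at most $L$. From now on we ignore negligible events. Summation by parts gives, for $a\in\{b,r\}$ and uniformly in $t$,
$$\sum_{i\in\nu\setminus O}a_i(\mathbf 1\{U_i\le t\}-t)=\mathsf B^a(t)+O(L),\qquad\mathsf B^a=\sum_{i\in\nu\setminus O}a_i\mathsf B_i.$$
The corresponding sums over $O$ are at most $L\sqrt{|O|}$, by summation by parts and the Dvoretzky–Kiefer–Wolfowitz inequality. Fix a value of $U_O$ with this property.

By (3), the correlation between $\mathsf B^r$ and $\mathsf B^b$ is $O(L\delta)$. Projecting out $\mathsf B^b$ gives $\mathsf B^r/\|r\|=\mathsf B+O(L\delta)$, where $\mathsf B$ is a standard bridge independent of $\mathsf B^b$. Also $\sum_ir_i=0$ and $F(t)=t+O(L/\sqrt m)$. Therefore
$$\sup_{\alpha/2\le t\le1-\alpha/2}|z(t)-Z(t)|\le L\delta,\qquad Z(t)=\frac{\mathsf B(t)}{\sqrt{t(1-t)}}.\tag{5}$$
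In the time $\frac12\log(t/(1-t))$, the process $Z$ is the stationary process of Section A.2.

We also need the admissible interval $\{t:\alpha\le F(t)\le1-\alpha\}$. The coupling gives $F=F^*+O(L/m)$, where $F^*$ is determined by $\mathsf B^b$ and $U_O$. Let $I$ be the interval between the first times that $F^*$ reaches $\alpha$ and $1-\alpha$. The jumps of $F$ are $O(L/m)$, so at these two times $F$ is within $L/m$ of $\alpha$ and $1-\alpha$. For a larger factor $L'$, every interval of length $L'/m$ contains more than $2L$ in-bag values of $U$. Hence the endpoints of $I$ are within $L'/m$ of those of the admissible interval. Over that distance $Z$ varies by at most $L\delta$.

Condition on $\mathsf B^b$, so that $I$ is fixed. We have shown that $S_\nu(U)=\max_I|Z|+O(L\delta)$. In particular, the clipping of $\xi$ matters only on a negligible event.

*Part (a).* Take $O=\emptyset$. The upper bound follows from (G1). The lower bound follows from $\mathbb P[Z(1/2)\ge\lambda+1/\ell]\ge c\,\ell^{11/2}/d$.

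*Part (b).* For $v\ge\lambda$ and $\tau\in[0,1]$, consider
$$E^\pm=\{S_\nu(U)>v,\ \theta<\tau,\ \pm z(\theta)>0\}.$$
Cut $I$ into two closed intervals at its point nearest to $\tau$. Let $M_1,M_2$ be the maxima of $Z$ on the left and right pieces, and $M=\max\{M_1,M_2\}$. Take $\Delta=L\delta$ with $L$ large. By (5), the events $E^+$ and $\{M_1>v,\ M_1>M_2\}$ agree unless one of the following occurs:

1. $|M-v|\le\Delta$.
2. $M\ge\lambda-\Delta$ and $|M_1-M_2|\le\Delta$.
3. Both $Z$ and $-Z$ reach $\lambda-\Delta$ on $I$.

By (G1), the first event has probability at most $L\delta/d$. For the second, reversibility lets us assume that the right piece is the longer one in Ornstein–Uhlenbeck time. The event requires $M_1\ge\lambda-2\Delta$, which has probability at most $L/d$. Given the left piece, (G2) supplies a further factor $L\delta$.

For the third, take a grid of $L$ points between which $Z$ varies by at most $1/\ell$. Some difference $Z(t)-Z(t')$ on the grid is then at least $2\lambda-o(1)$. Such a difference has variance at most $2$, so the probability is at most $d^{-2+o(1)}$.

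The same argument applies to $E^-$ with $-Z$, which has the same law as $Z$. Thus
$$\big|\mathbb P[E^+\mid U_O]-\mathbb P[E^-\mid U_O]\big|\le L\delta/d+d^{-2+o(1)},\tag{6}$$
and this also holds with $\ge v$ in place of $>v$.

In (4), the prefactor is $O(\sqrt{k/m})$. Replacing $F(\theta)$ by $\theta$ changes the rest by $O(L/\sqrt m)$, on an event of probability at most $L/d$. As a function of $\theta\in[\alpha/2,1-\alpha/2]$, the quantity $(\mathbf 1\{t\le\theta\}-\theta)/\sqrt{\theta(1-\theta)}$ is an integral of the indicators $\mathbf 1\{\theta<\tau\}$ against a signed measure of bounded mass. Moreover, since $S\le L$,
$$S\,\mathbf 1\{S>u\}=u\,\mathbf 1\{S>u\}+\int_{u<v<L}\mathbf 1\{S>v\}\,dv.$$
Integrating (6) over $\tau$ and $v$ proves (b).

*Part (c).* Define the linear statistic
$$\bar z(t)=\frac{\sum_ir_i(\mathbf 1\{U_i\le t\}-t)}{\|r\|\sqrt{t(1-t)}}.$$
By the coupling, $z(t)=\bar z(t')+o(1)$, where $t'$ is the point nearest to $t$ in a fixed grid of $L$ points. Each $\bar z(t')$ has variance one and is a sum of independent centered terms bounded by $L/\sqrt k$. The covariance of two such statistics is the correlation of their residual vectors times a number in $[0,1]$, equal to one if the thresholds agree. Bernstein's inequality gives the following fact.

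- **(B)** A fixed linear combination of such statistics with variance at most $v+o(1)$ exceeds $(a-o(1))\lambda$ with probability at most $d^{-a^2/v+o(1)}$.

Apply (B) to the signed sum of the $p$ statistics, with $a=p$ and $v=p+p(p-1)\rho$. A union bound over signs and grid points finishes the proof. ∎

## Appendix B. The Choice of Features

### B.1. Proof of Lemma 6

*Part (a).* Fix $\Theta$ and a label. Condition on the responses, the signal columns and the columns named in the label, and suppose that (2) holds for these. If the resulting node has weight at least $k/\alpha$, it has at least $\gamma d/2$ further candidates outside $J$, with independent columns. By Lemma 5(a), they all score below $\lambda$ with probability at most $e^{-\gamma\ell^5/2}$. Take a union bound over $\Pi$.

*Part (b).* Every node of a regular tree has volume at least $k/(2\zeta n)$. By Fubini's theorem and $n/k\le d^{1-\varepsilon}$, it suffices to show that the path of a *fixed* point $x$ contains a spurious split with probability at most $d^{-1+o(1)}$. We assume regularity and the conclusion of (a).

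*Step 1: Removing the most recent noise features.* Let $R=\lceil C\log\ell\rceil$ with $C$ large. Consider the first spurious split on the path. Let $j_1,\dots,j_h$ be the last $R$ noise features used before it, or all of them if there are fewer. Let $\nu_1\supset\dots\supset\nu_h$ be the nodes they split; these splits are fresh. Let $\nu_{h+1}$ and $j_{h+1}$ be the node and the feature of the spurious split.

If $h=R$, put $A=\nu_1$. This node also lies on the path of $x$ in $T^{J\cup\{j_1,\dots,j_h\}}$. If $h<R$, let $A$ be the root. In either case, once $j_1,\dots,j_h$ are specified, $A$ is one of at most $s$ rectangles that do not depend on those columns. Along every other noise feature, the nodes $\nu_a$ have the same side as $A$.

*Step 2: Linearization.* Let $\pi_a$ be the conditional probability of the left child of $\nu_a$, let $\theta_a$ be the threshold, and let $f_a=\mathbb E[Y\mid X\in\nu_a]$. Define
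$$g_a(x',y)=\frac{(y-f_a)\,\mathbf 1\{x'\in\nu_a\}\,(\mathbf 1\{x'_{j_a}\le\theta_a\}-\pi_a)}{\sigma_{\nu_a}\sqrt{\mathbb P[X\in\nu_a]\,\pi_a(1-\pi_a)}},\qquad\mathcal Z(g)=\frac1{\sqrt{2n}}\sum_ib_i\,g(X_i,Y_i).$$
For a noise split, $\mathbb Eg_a=0$. For a signal split of a flat node, $\sqrt n\,\mathbb Eg_a=O(1)$. By (2), the statistic $z(\theta_a)$ at $\nu_a$ equals $\mathcal Z(g_a)+O(L/\sqrt k)$. Thus $|\mathcal Z(g_a)|\ge\lambda-1$ for all $a\le h+1$.

*Step 3: Rounding.* As in [24], we approximate rectangles in relative measure. Let $L_1$ be a large power of $\ell$. Move each endpoint of each signal side of $\nu_a$ toward $x$, until its distance from the corresponding coordinate of $x$ lies in
$$\{0\}\cup\{n^{-2}(1+1/L_1)^i:i\ge0\}.$$
Round the relative position of each $\theta_a$ within its side to a multiple of $1/L_1$. The rounded nodes and splits are still nested. Signal sides only shrink, so a flat $\nu_{h+1}$ still satisfies $\omega^2m\le2$. Given $A$ and $j_1,\dots,j_h$, there are $L^{O(R)}=d^{o(1)}$ rounded configurations. This count includes the sides taken and the at most $s+q$ choices of $j_{h+1}$.

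Define $\tilde g_a$ from the rounded configuration. Each child changes by $O(R)$ rectangles of total relative measure $O(R/L_1)$. So $g_a-\tilde g_a$ is a sum of $O(R)$ terms $(u+vy)\mathbf 1\{x'\in A'\}$, with $A'$ a rectangle and
$$|u|+|v|=O\big(\sqrt{n/k}\big),\qquad(|u|+|v|)\sqrt{\mathbb P[X\in A']}=O\big(\sqrt{R/L_1}\big).$$
Also $\sqrt n\,\mathbb E\tilde g_a=O(1)$. For $L_1$ large, (2) gives $\mathcal Z(g_a-\tilde g_a)=O(1)$. Hence, for suitable signs, $G=\sum_{a\le h+1}\pm\tilde g_a$ satisfies
$$\mathcal Z(G)\ge(h+1)(\lambda-C).\tag{7}$$

*Step 4: The probability of (7).* Fix the features, the depth of $A$, a rounded configuration and the signs. The functions $\tilde g_a$ are orthonormal up to errors $O(k^{-1/2})$. Indeed, for $a<a'$ the factor of $\tilde g_a$ that depends on $x'$ is constant on the smaller node. The first two moments of $Y$ agree on the two children of each node, exactly for a noise split and up to $O(k^{-1/2})$ for a flat node. Thus $\mathbb EG^2=h+1+O(L/\sqrt k)$.

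If $h<R$, then $G$ is deterministic. Given $b$ with $\sum b_i^2=2n+O(L\sqrt n)$, the variable $\mathcal Z(G)$ is a sum of independent terms bounded by $L/\sqrt k$. It has mean $O(1)$ and variance at most $h+1+L/\sqrt k$.

If $h=R$, condition on everything except the columns $j_1,\dots,j_h$, and suppose that (2) holds for the remaining columns outside $J$. We check that the same bounds hold. The terms are again independent and bounded. Integrating the indicator of a rectangle over the $h$ coordinates gives a multiple of the indicator of a larger rectangle. Applying (2) with weights $b_i^2$ to the $O(R^2)$ terms of $G^2$ bounds the conditional variance by $\mathbb EG^2+L/\sqrt k$.

The conditional mean of $\mathcal Z(\tilde g_a)$ vanishes whenever $j_a\in\{j_1,\dots,j_h\}$. Otherwise $a=h+1$, and integration turns $\tilde g_a$ into $\sqrt V g'$. Here $V\le(1-\alpha/2)^R$ is the product of the $h$ side lengths, and $g'$ is the normalized function for the rectangle with those sides erased. By (2), the conditional mean is
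$$\sqrt{n/2}\;\mathbb E\tilde g_a+O(L\sqrt V)=O(1),$$
by the choice of $R$.

In both cases, Bernstein's inequality bounds the probability of (7) by
$$\exp\big\{-(h+1)\ell+O(R\sqrt\ell)\big\}=d^{-h-1+o(1)}.$$
There are $d^{h+o(1)}$ choices in all. Summing over them and over $h\le R$ gives $d^{-1+o(1)}$. ∎

### B.2. Proof of Lemma 7

*Part (a).* The probability in question is at most
$$\mathbb E\sum_\nu P_\nu\operatorname{load}_\nu(U)\,\mathbf 1\{\operatorname{load}_\nu(U)>d^{-\beta}\}\le d^{\beta p_0}\,\mathbb E\sum_\nu P_\nu\operatorname{load}_\nu(U)^{p_0}.$$
Labels with $P_\nu\le e^{-\ell^2}/|\Pi|$ contribute at most $e^{-\ell^2}$ to the last sum. For the others, use
$$\operatorname{load}_\nu(U)^{p_0}\le s^{p_0}\sum_{\nu'}\mathbb P_\Theta[U\text{ challenges }\nu'\mid\nu]^{p_0},$$
where $\nu'$ runs over $\nu$ and its ancestors.

Each power is the probability that $U$ challenges $\nu'$ for $p_0$ independent draws from $\mathbb P_\Theta[\,\cdot\mid\nu]$. The joint law of these draws has density at most $e^{O(\ell^2)}$ with respect to unconditioned draws. Negligible events therefore remain negligible, even after summing over labels. So we may assume that all pairs of draws are regular and that Lemma 6(a) holds for each.

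A challenge then requires a score of at least $\lambda$. By (R1) and Lemma 5(c), all $p_0$ challenges occur with probability at most $d^{-2p_0/(p_0+1)+o(1)}$ over $U$. Since $\sum_\nu P_\nu\le2d^{1-\varepsilon}$, the total exponent is, up to $o(1)$,
$$\frac\varepsilon4+(1-\varepsilon)-2+\frac2{p_0+1}\le-1-\frac\varepsilon2.$$

*Part (b).* Suppose that $T^J$ makes a fresh split of $\nu$ along $j$. Then $\nu$ is a node of $T^{J\cup\{j\}}$, and $X^j$ challenges it there. Let $P'_\nu$ be the analogue of $P_\nu$ for $J\cup\{j\}$, and suppose that $X^j$ is light for $\nu$ in that forest.

Restoring $j$ does not affect the path to $\nu$ unless $X^j$ challenges an ancestor. Hence $P_\nu\ge(1-d^{-\beta})P'_\nu$. The probability that $T^J$ reaches $\nu$ and splits it along $j$ is at most $d^{-\beta}P'_\nu$. So the split is diffuse. Now apply (a) to $J\cup\{j\}$ and sum over $j$. ∎

## Appendix C. Concentration over Columns

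### C.1. Proof of Lemma 8

Fix the data, $x$ and $\Theta$. Let
$$D^J(x)=\sum_\nu\sum_{j\in J}W_{\nu,j}(X^j)\,\xi_\nu(X^j,x_j),$$
where $\nu$ runs over the late nodes on the path of $x$ in $T^J$.

Reveal $J$ while following this path. At each node, inspect the admissible candidates in order of preference until one outside $J$ is found. Let $K$ be the number of distinct members of $J$ inspected. Each new feature lies in $J$ with probability at most $\eta$, and at most $s$ inspected features lie outside $J$. Comparison with a negative binomial variable gives $\mathbb E_J[K\mathbf 1\{K\ge2\}]\le L\eta^2$. A feature can contribute to $D^J(x)$ only at the node where it is first inspected. So the absolute values of the terms of $D^J(x)$ sum to at most $LK$.

The event $K=1$ is a disjoint union over the fresh splits on the path of $x$ in $T$. For a split along $j$, the corresponding event is that $j\in J$ and that $J$ avoids the features on the path of $x$ in $T^{\{j\}}$. It has probability $\eta(1-O(s\eta))$. On it, $D^J(x)$ is the contribution of that split to $D(x)$. Hence
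$$|D(x)-\eta^{-1}\mathbb E_JD^J(x)|\le L\eta.$$

Inserting the indicators of goodness and lightness changes $D^J(x)$ only if $\Theta$ is not good, or some column in $J$ challenges a node for which it is heavy. Call this event $\mathcal E$. It does not depend on $x$. By Lemmas 4, 6 and 7 and a binomial tail bound for $|J|$, we have $\mathbb P[\mathcal E]\le d^{-\varepsilon/2+o(1)}$. The change is at most $L(\mathbf 1_{\mathcal E}+K\mathbf 1\{K\ge2\})$. The expected supremum is therefore at most $L(\eta+\mathbb P[\mathcal E]/\eta)\le d^{-\beta/4+o(1)}$. ∎

### C.2. Proof of Lemma 9

Condition on the data outside $J$. We can write $\Psi_j^x=\sum_\nu P_\nu G_{\nu,j}$, summing over late nodes that contain $x$, with
$$G_{\nu,j}(U,t)=\mathbf 1\{U\text{ light for }\nu\}\;\mathbb E_\Theta\big[\mathbf 1\{\Theta\text{ good}\}W_{\nu,j}(U)\xi_\nu(U,t)\mid\nu\big].$$
The coefficients sum to at most $s$, and the functions $G_{\nu,j}$ do not depend on $x$.

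Lightness gives $\|G_{\nu,j}(U)\|\le Ld^{-\beta}$. Goodness and Lemma 5(a) give $\mathbb E_U\|G_{\nu,j}(U)\|\le L/d$. By Bernstein's inequality and a union bound over $\Pi$,
$$\mathbb E\varrho^2\le Ld^{-\beta},\qquad\text{where }\ \varrho^2=\max_\nu\sum_{j\in J}\|G_{\nu,j}(X^j)\|^2.$$
By symmetrization [14], it suffices to show, for fixed columns and independent random signs $e_j$, that
$$\mathbb E_e\sup_x\Big|\sum_{j\in J}e_j\|\Psi_j^x(X^j)\|\Big|\le L\varrho.\tag{8}$$

All functions $G_{\nu,j}(X^j,\cdot)$ are constant between consecutive midpoints of column $j$. We may thus view them as vectors of dimension at most $n^2$. Give arrays $v=(v_j)_{j\in J}$ the norm $(\sum_j\|v_j\|^2)^{1/2}$. The array $\Psi^x/s$ lies in the convex hull of zero and the arrays $G_\nu$, each of norm at most $\varrho$.

We cover this hull by Maurey's method [19]. Write a point $v$ of the hull as the mean of a random vertex $G$, and let $\hat v$ be the average of $N$ independent copies of $G$. Symmetrization and the maximal inequality for $n^2$ sub-Gaussian variables give
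$$\mathbb E\|\hat v_j-v_j\|^2\le C\log(n)\,\mathbb E\|G_j\|^2/N.$$
Summing over $j$, some average of $N$ vertices lies within $C\varrho\sqrt{\log(n)/N}$ of $v$. There are at most $(|\Pi|+1)^N$ such averages. The arrays $\Psi^x$ therefore have metric entropy at most $L\varrho^2/u^2$ at each radius $u\le s\varrho$.

The map $v\mapsto(\|v_j\|)_j$ is a contraction into Euclidean space. Dudley's bound [14], truncated at radius $\varrho/d$, shows that the left side of (8) is at most
$$C\sqrt d\,\frac\varrho d+L\int_{\varrho/d}^{s\varrho}\frac\varrho u\,du\le L\varrho.\qquad∎$$

### C.3. Proof of Lemma 10

Fix the data outside $J$, the point $x$ and the feature $j$.

*Step 1: Reduction to one node per tree.* Dropping the lightness indicator changes $\mathbb E_U\|\Psi_j^x(U)\|$ by at most $L$ times the conditional probability of the event in Lemma 7(a). This bound does not depend on $x$ or $j$, and has mean at most $d^{-1-\varepsilon/2+o(1)}$.

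Next replace $W_{\nu,j}$ by the indicator $W'_\nu$ that $j$ is a candidate at $\nu$ and beats the split made there. For good $\Theta$, the two differ only if $U$ scores at least $\lambda$ at both $\nu$ and an ancestor. By (R2) and Lemma 5(c), this costs at most $d^{-1-\alpha\sigma^2/6+o(1)}$. Both errors, multiplied by $d$, go into $\Gamma_J$. Note that $W'_\nu\xi_\nu$ depends only on the entries of $U$ in $\nu$.

Divide the remaining sum into $O(\ell^3)$ parts, according to the depth of $\nu$ and the dyadic ranges $m(\nu)\in[m,2m)$ and $m_J^*(x)\in[M,2M)$. Each part has the form $\pi\,\Phi(U,t)$, where
$$\Phi(U,t)=\mathbb E_\Theta[W'_\nu(U)\,\xi_\nu(U,t)\mid\Theta\in\Omega].$$
Here $\Omega$ is a set of good values of $\Theta$, with probability $\pi$, and each $\Theta\in\Omega$ determines one node $\nu$. By Lemma 5(a), parts with $\pi\le d^{-\beta/2}$ contribute at most $Ld^{-1-\beta/2}$. For the others we shall prove
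$$\mathbb E_U\|\Phi(U)\|\le Ly,\qquad y=\frac1d\Big(\sqrt{k/M}+k^{-1/2}+d^{-1/2}\Big).\tag{9}$$
This implies the lemma, because the sum of $\pi\sqrt{k/M}$ over all parts is at most $2s\,\mathbb E_\Theta\sqrt{k/m_J^*(x)}$.

*Step 2: Independent trees share few features.* Let $p=2\lceil\ell\rceil$. Draw $\Theta_1,\dots,\Theta_p$ independently from $\Omega$, with nodes $\nu_1,\dots,\nu_p$. A *repeat* is a noise feature in the label of $\nu_a$ that appears in the label of an earlier node.

Fix a set of at most $ps$ features. Given the label of the current node on the path of $x$, the next split is a diffuse split along this set with probability at most $2ps\,d^{-\beta}$. The path therefore makes $i$ or more such splits with probability at most $(2ps^2d^{-\beta})^i$. Conditioning on $\Omega$ costs a factor at most $d^{\beta/2}$, and on $\Omega$ all noise splits are diffuse. Exposing the draws in turn gives, for $N\ge1$,
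$$\mathbb P[\text{at least }N\text{ repeats}]\le p^N\big(2ps^2d^{-\beta/2}\big)^N\le d^{-\beta N/3}.$$

Call $\nu_a$ *crowded* if at least $12/\beta$ of its noise features appear in the other labels. A feature in $i\ge2$ labels creates at least $i/2$ repeats. So $h$ crowded nodes require at least $6h/\beta$ repeats, and
$$\mathbb P[\text{exactly }h\text{ crowded nodes}]\le d^{-2h}.\tag{10}$$

*Step 3: Cancellation.* Since no split is spurious, $\nu_a$ is obtained from its first flat ancestor by fresh splits. The product of its noise side lengths is thus at most $2m/M$, and each of these lengths is at least $\alpha/2$. Noise features absent from the label of $\nu_{a'}$ are independent of the event $X\in\nu_{a'}$. If $\nu_a$ is not crowded, it follows that
$$m(\nu_a\cap\nu_{a'})\le Cm^2/M\qquad\text{for all }a'\ne a.$$
Let $O_a$ be the set of observations in $\nu_a$ that lie in some other $\nu_{a'}$. By (2) and lateness,
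$$\frac{1+|O_a|}{m(\nu_a)}\le L\Big(\frac1m+\frac mM\Big)\le L\ell^{-C_0}.$$

Condition on all entries of $U$ except those in the sets $\nu_a\setminus O_a$ with $\nu_a$ uncrowded. Each of these sets meets none of the other nodes. The factors $W'_{\nu_a}\xi_{\nu_a}(U,t)$ of crowded nodes are now fixed, and are bounded by $L$. The factors of uncrowded nodes are independent. By Lemma 5(b), each has conditional mean at most $Ly$ in absolute value, outside a negligible event. Using (10) and $y\ge d^{-3/2}$, we get for every $t$
$$\mathbb E_U\Phi(U,t)^p=\mathbb E\prod_{a=1}^pW'_{\nu_a}\xi_{\nu_a}(U,t)\le L^p\Big(\sum_{h=0}^pd^{-2h}y^{p-h}+e^{-c\ell^3}\Big)\le(Ly)^p.$$

*Step 4: The supremum over $t$.* With probability $1-O(d^{-2})$, the points $0$, $1$ and the midpoints of pairs of entries of $U$ are all at least $n^{-4}d^{-2}$ apart. The function $\Phi(U,\cdot)$ is left-continuous and constant between these points. On this event,
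$$\|\Phi(U)\|^p\le n^4d^2\int_0^1\Phi(U,t)^p\,dt.$$
Since $(n^4d^2)^{1/p}=O(1)$ and $\|\Phi\|\le L$ always, (9) follows. ∎

## Appendix D. Pruning

### D.1. Proof of Corollary 2

For every node $\nu\ni x$ we have $|T^*(x)-f(x)|\le\omega(\nu)$. By Theorem 1, it remains to compare $m^*(x)^{-1/2}$ with $\omega(\nu)+m(\nu)^{-1/2}$. Outside a negligible event, irregular trees have $\mathbb P_\Theta$-probability at most $1/k$, so consider a regular tree.

If $\nu$ is $\nu^*(x)$ or lies below it, then $m(\nu)\le m^*(x)$. Otherwise $\nu$ contains the parent $\nu^-$ of $\nu^*(x)$, which is not flat. Then $\omega(\nu)\ge\omega(\nu^-)>m(\nu^-)^{-1/2}\ge c\,m^*(x)^{-1/2}$. ∎

### D.2. Proof of Corollary 3

Consider a node of a regular tree with signal side lengths $h_j$. Put $h=\max_jh_j$ and $m=m(\nu)$. For any admissible split, the difference between the weighted means of the children is within $L/\sqrt m$ of its population value. That value is zero for a noise feature, and of exact order $h_j$ for $j\in\mathcal Q$.

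Hence, as long as $h\sqrt m\ge L_1$ for a suitable power $L_1$ of $\ell$, CART splits a signal side with $h_j\ge ch$. By induction all signal sides remain comparable, and $m\asymp nh^q$.

Stop at the first node on the path that is a leaf or has $h\sqrt m<L_1$. It is the root, or its parent satisfies $h\sqrt m\ge1$. In either case it has $m\ge cn^{2/(q+2)}$. It also has $h\le Ln^{-1/(q+2)}$, by the stopping condition or, for a leaf, because $m\le Ck$. Since $\omega\le Ch$, Corollary 2 gives the result. ∎

## Appendix E. Proof of Theorem 11

Put $\mu=\mathbb EY$. Then $T^*\equiv\mu$, and regular trees satisfy $|T-\mu|\le L/\sqrt k$. Also $n/k\ge k^\varepsilon$ exceeds every factor $L$.

*Part (a).* Write $\sum_i(Y_i-\mu)(T(X_i)-\mu)$ as a contribution from the root mean plus contributions
$$D_\nu=k^{-1/2}\sum_{X_i\in\nu}(Y_i-\mu)\,\xi_\nu(X^j,X_{ij})$$
from the splits. For a regular tree each of these is $O(L)$, by (2).

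Let $r^\circ$ and $z^\circ$ be the residual vector and split statistic of $\nu$ computed with unit weights. By (2) and (4),
$$D_\nu=\big(\sqrt2\operatorname{Var}[Y]+o(1)\big)\,z(\theta)z^\circ(\theta)+o(1),$$
and $r,r^\circ$ have correlation $1/\sqrt2+o(1)$.

Call a split with score at least $\lambda$ *weak* if $\operatorname{sign}(z(\theta))\,z^\circ(\theta)\le\lambda/4$. A weak split has $|z(\theta)-z^\circ(\theta)/2|\ge7\lambda/8$. The linearized difference has variance $5/4-1/\sqrt2+o(1)<0.55$. By (B), an independent column produces a weak split at a given node with probability at most $d^{-4/3}$.

A fresh split along $j$ takes place at a node of $T^{\{j\}}$, which is independent of $X^j$. Summing over $j$, the expected number of weak fresh splits is $O(d^{-1/3}n/k)$. Splits with score at least $\lambda$ that are not weak have $D_\nu\ge c\ell$, and a regular tree has at least $\alpha n/k-1$ splits. Average over $\Theta$, and use Lemma 6 and Markov's inequality. With probability tending to one,
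$$\sum_i(Y_i-\mu)(H(X_i)-\mu)\ge c\,\ell n/k.$$
Since $|Y_i-\mu|\le2$, some $X_i$ satisfies $|H(X_i)-\mu|\ge c\ell/(2k)$.

*Part (b).* The *upward path* of a tree always moves to the child with the larger mean. At a fresh split along $j$, it *requests* $x_j=0$ if it moves left and $x_j=1$ if it moves right. Suppose that the tree is regular, and that all splits on this path are fresh with scores at least $\lambda$. Any $x$ meeting the requests then follows the path. The last split alone raises the mean by $c\lambda/\sqrt k$, and the root mean is $\mu+O(L/\sqrt n)$. So
$$T(x)-\mu\ge c\sqrt{\ell/k}.\tag{11}$$

Two independent trees *conflict* if they make opposite requests for some feature $j$. The two nodes involved lie on the upward paths of the trees grown without $j$. There are thus at most $s^2$ possible pairs of nodes, all independent of $X^j$. Applying (2) to the intersection of the nodes shows that their residual vectors have inner product at least $-L$, and so correlation at least $-o(1)$.

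Outside a negligible event, opposite requests require $z(\theta)\ge\lambda$ at one node and $z(\theta')\le-\lambda$ at the other. The difference of the linearized statistics has variance at most $2+o(1)$. By (B), this has probability at most $d^{-2+o(1)}$. Summing over $j$ gives
$$\mathbb P[\text{two independent trees conflict}]\le d^{-1+o(1)}.\tag{12}$$

With probability tending to one, all $B\le d^{1-\varepsilon}$ trees are regular and satisfy Lemma 6(a). Discard those that have a spurious split or conflict with another tree. The expected fraction discarded is at most $d^{-\varepsilon+o(1)}$. A single $x\in\{0,1\}^d$ meets all requests of the remaining trees. These trees satisfy (11), while the discarded ones satisfy $T(x)-\mu\ge-L/\sqrt k$. This proves (b).

*Part (c).* Both (11) and (12) hold for $b\equiv1$, by the same arguments. Regularity is now a property of the data alone. Given the data, each node determines an order of preference on all $d$ features. The upward path is therefore determined by the ranks of the features chosen along it.

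Given the past, each rank exceeds $i$ with probability at most $(1-\gamma)^i$. There are $O(\log n)$ ranks, so their sum is $O(\log n)$ with probability at least $1-1/n$. At most $2^N$ sequences of positive integers have sum at most $N$. Hence, for a constant $C_1$, some $n^{C_1}$ upward paths carry probability at least $1-1/n$.

Call a path *likely* if its $\mathbb P_\Theta$-probability is at least $n^{-C_1-1}$. Likely paths carry probability at least $1-2/n$. If two of them conflict, the conditional probability of a conflict is at least $n^{-2C_1-2}$. By (12) and Markov's inequality, this happens with probability at most $n^{2C_1+2}d^{-1+o(1)}$, which tends to zero for $d\ge n^{2C_1+3}$.

So, with probability tending to one, there is a point $x$, depending only on the data, that meets the requests of every likely path. By Lemma 6 and Markov's inequality, (11) then holds at $x$ except for a set of trees of $\mathbb P_\Theta$-probability at most $2/n+d^{-\varepsilon/2}$. These trees satisfy $T(x)-\mu\ge-L/\sqrt k$. By Markov's inequality again, their contribution to $H_B(x)-\mu$ is $o_p(k^{-1/2})$, whatever the value of $B$. ∎
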